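\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}

\begin{document}
\begin{frontmatter}
\title{Inverse reinforcement learning from one sample path: optimal rates for generic stochastic linear-quadratic problems with fewer noises than states}
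\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks how much data inverse reinforcement learning (IRL) needs for the stochastic linear-quadratic problem with $n$ states, $m$ inputs and multiplicative noise from $r<n$ Brownian motions. The learner knows the expert's gain and a control weight compatible with it, but not the dynamics. After observing its own trajectory continuously and exactly for a time $T$, it must return a state weight whose optimal gain on the true system is close to the expert's. We first give a convex program that uses the non-uniqueness of the weight to cancel $r$ unknown drift parameters to high order. Then we show that, generically, one sample path determines the rest of the system exactly. For $2m\le n+1$ and almost every problem, the resulting positive definite weight has expected truncated gain error $O(T^{-k/2})$, where the integer $k$ is defined by linear matrix inequalities. No learner with semidefinite weights has a better local minimax rate. For one Brownian motion, $1\le k\le\lfloor (n+1)/(2m)\rfloor$, and both extremes occur on open sets, so IRL can converge much faster than $T^{-1/2}$. With indefinite weights, almost every problem admits an order $k$ within one of the upper extreme. For one Brownian motion and $(n+1)/2<m\le n$, the expert's weight is generically recovered exactly, with exponentially small failure probability. Finally, an example with optimal rate $1/T$ is solved in closed form.
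\end{abstract}
\end{frontmatter}

\section{Introduction}
Reinforcement learning (RL) and adaptive dynamic programming compute optimal controllers from measured trajectories when the model is unknown. For the deterministic linear-quadratic (LQ) problem, Jiang and Jiang \cite{JJ} gave a policy iteration that works with one recorded trajectory. For stochastic systems, Bian et al.\ \cite{BJJ} treated state- and control-dependent noise, and Li et al.\ \cite{LLPX} developed a policy iteration based on conditional expectations along trajectories.

Inverse reinforcement learning (IRL) \cite{NR} and inverse optimal control \cite{Kal} start from the behavior of an expert and look for a cost that makes it optimal. It has been known since Kalman \cite{Kal} that many weights can produce the same gain. This is usually regarded as a defect of the problem, and algorithms settle for any one of these equivalent weights.

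Xue et al.\ \cite{Xue} proposed an iterative IRL method for deterministic tracking. Yu et al.\ \cite{Yu} and Nguyen and Dao \cite{ND} gave data-driven convex formulations. Sun and Jia \cite{SJ} posed the IRL problem for It\^o systems with one Brownian motion, described its non-uniqueness, and proposed an off-policy algorithm whose data are collected once. Du et al.\ \cite{Du} added Poisson jumps, and Cao et al.\ \cite{Cao} studied mean-field problems with indefinite weights. G\"unther et al.\ \cite{Gun} described the equivalent weights of stochastic games with known dynamics by linear equations. However, the learning equations in \cite{SJ,Du} contain exact conditional expectations, which sample averages only approximate. On the statistical side, Zhang and Ringh \cite{ZR} proved consistency for a discrete-time inverse LQ problem. Metelli et al.\ \cite{Met} showed that estimating all compatible rewards of a finite Markov decision process to accuracy $\varepsilon$ requires of order $\varepsilon^{-2}$ samples. To our knowledge, the best accuracy obtainable from finite data in the problem of \cite{SJ} has not been determined.

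In this article, we determine it for generic problems. Compared with \cite{SJ}, we use a single sample path and allow any number $r<n$ of Brownian motions. The answer is often not the familiar rate $T^{-1/2}$, because some equivalent weights are much less sensitive than others to what the data leave unknown. Firstly, we measure this insensitivity by an integer, the order of a weight, and give a convex program that exploits it. Secondly, we prove a maximal rank result which gives a sharp bound on the order in generic problems. For $r=1$ and $2m\le n+1$, the bound is $\lfloor(n+1)/(2m)\rfloor$. Then we show that one path determines the system up to $r$ Gaussian drift errors. Combining these steps gives matching upper and lower bounds of order $T^{-k/2}$ (Theorem~\ref{th:rate} and Corollary~\ref{cor:rate}). For instance, if $m=r=1$, $n$ is even and indefinite weights are allowed, the optimal rate is $T^{-n/4}$ for almost every problem. Positive definite weights attain this rate on an open set of problems. By contrast, forward RL with the expert's true cost generically cannot beat $T^{-1/2}$. Finally, for $r=1$ and $(n+1)/2<m\le n$, we obtain exact recovery with high probability.

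Two ingredients are classical in spirit. That a continuous record reveals the diffusion exactly and the drift only slowly is well known \cite{Mer,LS}. Cancelling several derivatives with respect to a nuisance parameter is the idea of higher-order Neyman orthogonality \cite{MSZ}. What is new is that the non-uniqueness in IRL supplies this cancellation, how much of it is available, and that no learner can do better. All rates assume exact continuous observation and no additive noise, and their constants depend on the problem.

Section 2 states the problem and the assumptions. Section 3 develops the model-based algorithm and studies the attainable order. Section 4 gives the algorithm for one sample path and proves its optimality. Section 5 contains the example.

Notations: $\Sy^n$ is the space of real symmetric $n\times n$ matrices and $\Sy^n_+$ its semidefinite cone. The symbols $\ge$ and $>$ refer to this cone. $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. For a multi-index $\alpha\in\mathbb N^r$, we write $|\alpha|=\sum_l\alpha_l$ and $\theta^\alpha=\prod_l\theta_l^{\alpha_l}$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $T$.

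\section{Problem formulation and preliminaries}
This section describes the expert, the information available to the learner, and the error by which a learned weight is judged.

\subsection{Expert optimal control}
Both agents have the dynamics
\begin{equation}\label{sde}
dX=(AX+Bu)\,ds+\sum_{l=1}^r(C_lX+D_lu)\,dW_l,\qquad X(0)=x,
\end{equation}
where $X\in\R^n$, $u\in\R^m$, and $W$ is a standard Brownian motion of dimension $1\le r<n$. The model of \cite{SJ} has $r=1$. A gain $K$ is a \emph{stabilizer} if $u=KX$ gives $\mathbb E\|X(s)\|^2\to0$ for every $x$.

Fix $R>0$. For $Q\in\Sy^n$, the cost $\mathbb E\int_0^\infty(X^\top QX+u^\top Ru)\,ds$ leads to the stochastic algebraic Riccati equation (SARE)
\begin{equation}\label{sare}
\begin{gathered}
\Pi A+A^\top\Pi+\sum_lC_l^\top\Pi C_l+Q=K^\top HK,\\
H=R+\sum_lD_l^\top\Pi D_l,\qquad K=-H^{-1}\Big(B^\top\Pi+\sum_lD_l^\top\Pi C_l\Big).
\end{gathered}
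\end{equation}
If a solution has $H>0$ and $K$ is a stabilizer, we write $K(Q)=K$. Completion of squares shows that $x^\top\Pi x$ is then the minimal cost over stabilizing controls, so $K(Q)$ is unique. For a stabilizable system, $K(Q)$ exists for every $Q>0$ \cite{Damm}.

\begin{assumption}\label{as1}
System \eqref{sde} has a stabilizer, and the expert's gain is $K_E=K(Q_E)$ for some $Q_E>0$.
\end{assumption}

We call such a tuple $(A,B,C_l,D_l,Q_E)$ a \emph{problem}. Problems form an open subset of a Euclidean space, and ``almost every'' refers to Lebesgue measure on it. We put $\bar A=A+BK_E$ and $\bar C_l=C_l+D_lK_E$.

\subsection{Learner information and the IRL problem}
\begin{assumption}\label{as2}
The learner knows $r$, $R$ and $K_E$, and it observes its own state and input continuously and without error. It does not know $A,B,C_l,D_l$ or $Q_E$.
\end{assumption}

As in \cite{SJ}, $K_E$ is read from demonstrations: $n$ linearly independent expert states and their controls determine it. Knowing $R$ is only a normalization when $m=1$. For $m>1$, it amounts to the hypothesis of \cite[Theorem 3.2]{SJ} that the learner's $R$ admits a positive definite equivalent weight.

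\begin{definition}[IRL from finite data]
The \emph{imitation error} of $Q\in\Sy^n$ is $\cE(Q)=\min\{1,\|K(Q)-K_E\|\}$, with $\cE(Q)=1$ if $K(Q)$ does not exist. Here $K(Q)$ is computed on the true system. The weight $Q$ is \emph{equivalent} to $Q_E$ if $\cE(Q)=0$. The learner's task is to make $\cE(Q)$ small using data of total duration $T$.
\end{definition}

For $z=(x,u)\in\R^{n+m}$, put $M=[A\ \ B]$, $N_l=[C_l\ \ D_l]$ and $\Sigma(z)=[N_1z,\dots,N_rz]$. We use the following nondegeneracy condition.

\begin{assumption}\label{as3}
(i) For every nonzero $v\in\R^m$, no proper subspace invariant under $\bar A,\bar C_1,\dots,\bar C_r$ contains $D_1v,\dots,D_rv$.

(ii) $\Sigma(z)$ has rank $r$ for some $z$. Every matrix $M'$ with $M'z\in\operatorname{range}\Sigma(z)$ for almost all $z$ is a linear combination of $N_1,\dots,N_r$.
\end{assumption}

For $r=1$, part (ii) holds whenever $N_1$ has rank at least two. Indeed, $M'z=\mu(z)N_1z$ when $N_1z\ne0$, and linearity gives $\mu(z)=\mu(z+z')=\mu(z')$ when $N_1z$ and $N_1z'$ are independent. Lemma~\ref{lem:gen} shows that the assumption holds for almost every problem with $m\le n$.

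\section{Model-based IRL framework with an uncertain drift}
Write $\sigma=(A,B,C_l,D_l,K_E)$. For $\theta\in\R^r$, let $\sigma_\theta$ be the model with the same $C_l,D_l,K_E$ and with
\begin{equation}\label{shift}
A_\theta=A+\sum_l\theta_lC_l,\qquad B_\theta=B+\sum_l\theta_lD_l.
\end{equation}
Let $\cE_\theta$ be the imitation error in this model. In this section the learner is given $\sigma_\theta$ for a small unknown $\theta$. Section 4 shows that this is exactly the uncertainty left by one sample path.

\subsection{The order of a weight and the IRL algorithm}
With $\bar A_\theta=A_\theta+B_\theta K_E$, define for $P\in\Sy^n$
\[
\cL_\theta P=\bar A_\theta^\top P+P\bar A_\theta+\sum_l\bar C_l^\top P\bar C_l,\qquad
\cG_\theta P=B_\theta^\top P+\sum_lD_l^\top P\bar C_l,\qquad
\cD P=\sum_lD_l^\top PD_l .
\]
The gain $K_E$ stabilizes $\sigma_\theta$ if and only if the spectrum of $\cL_\theta$ lies in the open left half-plane, and then $-\cL_\theta^{-1}$ preserves $\Sy^n_+$ \cite{Damm}. This holds on a small closed ball around $\theta=0$, to which we restrict $\theta$ in this section.

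To include very large state weights, we work with \emph{pairs} $w=(Q,\rho)\in\Sy^n\times[0,\infty)$, which stand for the weights $(Q,\rho R)$. Put
\begin{equation}\label{res}
\begin{gathered}
G=Q+\rho K_E^\top RK_E,\qquad P(\theta)=-\cL_\theta^{-1}G,\\
F(\theta,w)=\cG_\theta P(\theta)+\rho RK_E,\qquad \Gamma(\theta,w)=\rho R+\cD P(\theta).
\end{gathered}
\end{equation}
The equation for $P$ is the policy correction step of \cite{SJ}. Both $F$ and $\Gamma$ are linear in $w$ and rational in the model. We first show that the residual $F$ measures the imitation error.

\begin{lemma}\label{lem:res}
Let $K_E$ be any stabilizer and let $\rho>0$. Uniformly in $w$ and small $\theta$:

(i) $\|F(\theta,w)\|\le c\|w\|\,\cE_\theta(Q/\rho)$;

(ii) if $\Gamma(\theta,w)\ge\mu I_m$ with $\mu>0$, then $\cE_\theta(Q/\rho)\le c_\mu\|F(\theta,w)\|$.
\end{lemma}
\begin{proof}
The weights $(Q/\rho,R)$ and $(Q,\rho R)$ have the same gain. In the SARE for the latter, substitute $\Pi=P(\theta)+S$ and $K=K_E+\Delta$. It becomes
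\begin{equation}\label{sare2}
H=\Gamma+\cD S,\qquad H\Delta=-(F+\cG_\theta S),\qquad \cL_\theta S=\Delta^\top H\Delta .
\end{equation}

(i) Since $\|F\|\le c\|w\|$, we may assume $\cE_\theta<1$. Then \eqref{sare2} has a solution with $H>0$ and $\|\Delta\|<1$. The last equation gives $S\le0$, so $0<H\le\Gamma$ and $\|H\|\le c\|w\|$. Hence $\|F\|\le\|H\Delta\|+c\|S\|\le c\|w\|\|\Delta\|$.

(ii) Since $\cE_\theta\le1$, we may assume that $\|F\|$ is small. On the ball $\|S\|\le\|F\|$ we then have $\Gamma+\cD S\ge\mu I_m/2$, and the map
\[
S\mapsto\cL_\theta^{-1}\big[(F+\cG_\theta S)^\top(\Gamma+\cD S)^{-1}(F+\cG_\theta S)\big]
\]
has values of norm at most $c_\mu\|F\|^2\le\|F\|$. Brouwer's theorem gives a solution of \eqref{sare2} with $H>0$ and $\|\Delta\|\le c_\mu\|F\|$. As $\Delta$ is small, $K_E+\Delta$ is a stabilizer.
\end{proof}

Expand $F(\theta,w)=\sum_\alpha F_\alpha(w)\theta^\alpha$. The coefficients are obtained from Lyapunov equations with one common operator. We have $\cL_0P_0=-G$ and $F_0=\cG_0P_0+\rho RK_E$, and for $\alpha\ne0$,
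\begin{equation}\label{rec}
\cL_0P_\alpha=-\sum_{l:\alpha_l>0}\big(\bar C_l^\top P_{\alpha-e_l}+P_{\alpha-e_l}\bar C_l\big),\qquad
F_\alpha=\cG_0P_\alpha+\sum_{l:\alpha_l>0}D_l^\top P_{\alpha-e_l}.
\end{equation}

\begin{definition}
The \emph{order} of $w$ is the smallest $|\alpha|$ with $F_\alpha(w)\ne0$, or $\infty$ if there is none. The \emph{index} $k_+$ of the problem is the supremum of the orders of the nonzero pairs in $\Sy^n_+\times[0,\infty)$.
\end{definition}

The pair $(Q_E,1)$ has order at least one, so $k_+\ge1$. Moreover, $k_+\ge k$ if and only if the conditions $Q\ge0$, $\rho\ge0$, $\operatorname{tr}Q+\rho=1$ and $F_\alpha(Q,\rho)=0$ for $|\alpha|<k$ are feasible. The following algorithm does not need to know $k_+$.

\begin{algorithm}[ht]
\caption{Model-based IRL algorithm with an uncertain drift.}\label{alg1}
\begin{algorithmic}[1]
\Require Take a model $\hat\sigma$, an accuracy $\delta\in(0,1]$, an integer $L\ge1$, and $\cQ=\Sy^n_+$ or $\cQ=\Sy^n$. If the gain in $\hat\sigma$ does not stabilize $\hat\sigma$, return $I_n$.
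\State (Policy evaluation) By \eqref{res} and \eqref{rec}, compute for $\hat\sigma$ the linear maps $\hat F_\alpha$, $|\alpha|<L$, and $\hat\Gamma=\Gamma(0,\cdot)$.
\State (Weight selection) Find the unique solution $\hat w=(Q,\rho)$ of the convex program
\begin{equation}\label{prog}
\min\ \sum_{|\alpha|<L}\delta^{2|\alpha|}\|\hat F_\alpha(w)\|^2+\delta^{2L}\|w\|^2
\quad\text{subject to}\quad w\in\cQ\times[0,\infty),\quad \hat\Gamma(w)\ge I_m .
\end{equation}
\State (Normalization) Return $\hat Q=(Q+\delta^LI_n)/(\rho+\delta^L)$.
\end{algorithmic}
\end{algorithm}

Program \eqref{prog} is strongly convex, and $(0,\rho)$ is feasible for large $\rho$.

\subsection{Analysis of Algorithm \ref{alg1}}
We now show that a weight of order $k$ turns a drift error $\delta$ into an imitation error $\delta^k$.

\begin{theorem}[Convergence and stability]\label{th:conv}
Let Assumptions \ref{as1} and \ref{as3}(i) hold, and consider either of the following cases:
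\begin{enumerate}
\item[(a)] $\cQ=\Sy^n_+$ and $k=\min\{k_+,L\}$;
\item[(b)] $\cQ=\Sy^n$, $k=L$, and some pair $w^*$ of order at least $k$ has $\Gamma(0,w^*)>0$.
\end{enumerate}
There are $c,c_0>0$ such that, if $\delta+\|\theta\|+\|\hat\theta\|\le c_0$ and $\|\hat\sigma-\sigma_{\hat\theta}\|\le\delta^L$, then
\begin{equation}\label{bound}
\cE_\theta(\hat Q)\le c\,\delta^k\lambda^{L(L+1)},\qquad \lambda=1+(\|\theta\|+\|\hat\theta\|)/\delta .
\end{equation}
In case (a), $\hat Q>0$ for every input model, so $K(\hat Q)$ always exists and stabilizes \eqref{sde}.
\end{theorem}
\begin{proof}
\textbf{Coercivity.} We first claim that, for small $\theta$,
\begin{equation}\label{coer}
\Gamma(\theta,w)\ge c\|w\|I_m\qquad\text{for all }w\in\Sy^n_+\times[0,\infty).
\end{equation}
By compactness, it suffices to show $\Gamma(0,w)>0$ for $w\ne0$. This is clear if $\rho>0$. If $\rho=0$, then $P_0\ge0$ is nonzero. For $y\in\ker P_0$, the identity $y^\top(\cL_0P_0+G)y=0$ gives $P_0\bar C_ly=0$ and $Gy=0$. Then $(\cL_0P_0+G)y=0$ gives $P_0\bar Ay=0$. Thus $\ker P_0$ is a proper invariant subspace, and Assumption~\ref{as3}(i) yields $\cD P_0>0$.

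\textbf{Residual bound.} In both cases there is now a pair $w^*\in\cQ\times[0,\infty)$ of order at least $k$ with $\Gamma(0,w^*)\ge2I_m$. It is feasible in \eqref{prog} if $c_0$ is small. Shifts of the form \eqref{shift} add, and the maps in \eqref{res} are smooth in the model. Therefore
\[
\hat F_\alpha(w)=\partial^\alpha F(\hat\theta,w)/\alpha!+O(\delta^L\|w\|),\qquad |\alpha|<L .
\]
Since $\|\partial^\alpha F(\hat\theta,w^*)\|\le c\|\hat\theta\|^{\max\{k-|\alpha|,0\}}$, the objective at $w^*$ is at most $c(\delta\lambda)^{2k}$. By minimality,
\begin{equation}\label{mini}
\delta^{|\alpha|}\|\hat F_\alpha(\hat w)\|\le c(\delta\lambda)^k,\qquad \delta^L\|\hat w\|\le c(\delta\lambda)^k .
\end{equation}
Taylor's formula at $\hat\theta$ and $\|\theta-\hat\theta\|\le\delta\lambda$ give
\begin{equation}\label{small}
\|F(\theta,\hat w)\|\le\sum_{|\alpha|<L}(\delta\lambda)^{|\alpha|}\|\hat F_\alpha(\hat w)\|+c(\delta\lambda)^L\|\hat w\|\le c\,\delta^k\lambda^{k+L}.
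\end{equation}

\textbf{Gain bound.} In case (a), $\hat\Gamma(\hat w)\ge I_m$ forces $\|\hat w\|\ge c$, so $\Gamma(\theta,\hat w)\ge cI_m$ by \eqref{coer}. In case (b), \eqref{mini} gives $\|\hat w\|\le c\lambda^L$, and hence $\|\Gamma(\theta,\hat w)-\hat\Gamma(\hat w)\|\le c\delta\lambda^{L+1}$. If this last bound exceeds $1/2$, then \eqref{bound} follows from $\cE_\theta\le1$. Otherwise $\Gamma(\theta,\hat w)\ge I_m/2$.

Adding $\delta^L(I_n,1)$ to $\hat w$ increases $\Gamma$ and changes $F$ by $O(\delta^L)$. Thus \eqref{bound} follows from \eqref{small}, Lemma~\ref{lem:res}(ii) and $k+L\le L(L+1)$. The last assertion is immediate from the normalization step.
\end{proof}

\subsection{Non-uniqueness and the attainable order}
We next determine how high the order can be. Let $\tau=(\bar A,B,\bar C_l,D_l)$, and call $\tau$ \emph{stable} if the spectrum of $\cL_0$ lies in the open left half-plane. Define linear maps $\cJ_\alpha:\Sy^n\to\R^{m\times n}$ by
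\[
-\cG_\theta\cL_\theta^{-1}=\sum_\alpha\theta^\alpha\cJ_\alpha .
\]
They depend only on $\tau$, and rationally. We have $F_0=\cJ_0G+\rho RK_E$ and $F_\alpha=\cJ_\alpha G$ for $\alpha\ne0$.

A problem determines a stable $\tau$ and $G_E=Q_E+K_E^\top RK_E$. Conversely, given a stable $\tau$ and $G_E\in\Sy^n$, put
\begin{equation}\label{param}
K_E=-R^{-1}\cJ_0G_E,\quad A=\bar A-BK_E,\quad C_l=\bar C_l-D_lK_E,\quad Q_E=G_E-K_E^\top RK_E .
\end{equation}
If $Q_E>0$, this is a problem with expert gain $K_E$, by Lemma~\ref{lem:res}. So \eqref{param} is a smooth bijection between open sets of equal dimension. It maps null sets to null sets and, by invariance of domain, open sets to open sets. We may therefore prove genericity statements in the variables $(\tau,G_E)$.

\begin{lemma}\label{lem:gen}
If $m\le n$ and $r<n$, Assumption~\ref{as3} holds on an open set of problems of full measure.
\end{lemma}
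\begin{proof}
Outside a proper algebraic set, $D_1$ is injective and $\bar A,\bar C_1$ generate the full matrix algebra. An example of a generating pair is a diagonal matrix with distinct entries together with $\mathbf 1\mathbf 1^\top$. This gives (i).

For (ii), consider the linear map sending $M'$ to the minors of size $r+1$ of $[\Sigma(z),M'z]$, viewed as polynomials in $z$. Its kernel contains $N_1,\dots,N_r$, and its entries are polynomials in these matrices. It suffices to find one example where $\Sigma$ reaches rank $r$ and the kernel has dimension $r$. Take $N_lz=\operatorname{diag}(x)\xi_l$, with $\xi_1,\dots,\xi_r$ independent and orthogonal to $\mathbf 1$. For $M'$ in the kernel, the vector with entries $(M'z)_i/x_i$ lies in the span of the $\xi_l$, so $\sum_i(M'z)_i/x_i=0$. Multiplying by $x_i$ and letting $x_i\to0$ shows that $(M'z)_i$ is a multiple of $x_i$. The vector is thus constant, and $M'$ lies in the span of the $N_l$.
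\end{proof}

The following proposition is the main algebraic step. Its first part says that the conditions $\cJ_\alpha G=0$ are as independent as their number allows.

\begin{proposition}[Maximal rank]\label{prop:rank}
Let $\Lambda$ be a nonempty finite set of multi-indices. Put $p=m|\Lambda|$ and $\cJ_\Lambda=(\cJ_\alpha)_{\alpha\in\Lambda}$.
\begin{enumerate}
\item[(i)] For $\tau$ outside a proper algebraic set, $\operatorname{rank}\cJ_\Lambda=\min\{np,\,n(n+1)/2\}$.
\item[(ii)] If $n\ge2p$, then $\ker\cJ_\Lambda$ contains a positive definite matrix on a nonempty open set of stable $\tau$.
\item[(iii)] If $n\ge2p+m-1$, the map $G\mapsto(\cJ_\Lambda G,\cD\cL_0^{-1}G)$ is onto $(\R^{m\times n})^\Lambda\times\Sy^m$ for $\tau$ outside a proper algebraic set.
\item[(iv)] On a nonempty open set of stable $\tau$, $\ker\cJ_{e_1}\cap\Sy^n_+=\{0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
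Minors are rational in $\tau$, so one example suffices for each of (i) and (iii).

\textbf{A limiting family.} Take matrices $B_*,C_*,D_*$, numbers $a_i>0$ and $g_{il}$, and a small $\varepsilon>0$. Put
\begin{gather*}
\bar A=-\tfrac12I_n-\varepsilon^2C_*-\varepsilon^3\operatorname{diag}(a_i),\qquad B=-D_*+\varepsilon^2B_*,\\
\bar C_1=I_n+\varepsilon^2C_*,\quad D_1=D_*,\quad\theta_1=\varepsilon^3\vartheta_1,\qquad
\bar C_l=\varepsilon^2\operatorname{diag}(g_{il}),\quad D_l=0,\quad\theta_l=\varepsilon\vartheta_l\quad(l\ge2).
\end{gather*}
Let $h_i=a_i-\vartheta_1-\sum_{l\ge2}g_{il}\vartheta_l$. Direct substitution gives
\[
\varepsilon^{-3}(\cL_\theta P)_{ij}=-(h_i+h_j)P_{ij}+O(\varepsilon),\qquad
\varepsilon^{-2}\cG_\theta P=B_*^\top P+D_*^\top PC_*+O(\varepsilon),
\]
and both expressions are polynomial in $(\varepsilon,\vartheta)$. Hence $\tau$ is stable for small $\varepsilon$. After multiplication by a power of $\varepsilon$, each $\cJ_\alpha G$ converges to the coefficient of $\vartheta^\alpha$ in
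\begin{equation}\label{lim}
f(\vartheta,G)=B_*^\top\tilde P+D_*^\top\tilde PC_*,\qquad \tilde P_{ij}=G_{ij}/(h_i+h_j).
\end{equation}
Likewise, $-\varepsilon^3\cD\cL_0^{-1}G\to D_*^\top\tilde PD_*|_{\vartheta=0}$. It is enough to establish for \eqref{lim} properties that persist under small perturbations.

\textbf{General position.} Let $\phi_{ij}\in\R^\Lambda$ collect the Taylor coefficients of $1/(h_i+h_j)$. For vectors $d_i\in\R^m$, put $\psi_{ij}=d_i\otimes\phi_{ij}\in\R^p$. We choose $a_i,g_{il},d_i$ so that no entry of any $d_i$ vanishes and
\begin{equation}\label{gp}
\text{for each $j$, any $p$ or fewer of $\psi_{1j},\dots,\psi_{nj}$ are linearly independent.}
\end{equation}
These are finitely many Zariski-open conditions, so we may satisfy each separately. The entries of $\phi_{ij}$ are
\[
\frac{|\alpha|!}{\alpha!}\,\frac{\pi_{ij}^\alpha}{a_i+a_j},\qquad
\pi_{ij}=\frac{(2,\ g_{i2}+g_{j2},\ \dots,\ g_{ir}+g_{jr})}{a_i+a_j}.
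\]
For fixed $j$, the tuple $(\pi_{1j},\dots,\pi_{nj})$ ranges over an open subset of $(\R^r)^n$. Distinct monomials are linearly independent, so any $|\Lambda|$ or fewer of the $\phi_{ij}$ are generically independent. For a given set of at most $p$ indices, now let the $d_i$ be coordinate vectors, each used at most $|\Lambda|$ times. The corresponding $\psi_{ij}$ are then independent.

Below, \emph{block $j$} means the vector in $\R^p$ formed by the coefficients, with $\alpha\in\Lambda$, of column $j$ of $f$.

\textbf{Proof of (i).} Let $C_*=\operatorname{diag}(t^{2j})$, and let the $i$-th rows of $D_*$ and $B_*$ be $d_i^\top$ and $t^{2i+1}d_i^\top$. Block $j$ equals
\[
\sum_{i=1}^n(t^{2i+1}+t^{2j})\,G_{ij}\,\psi_{ij}.
\]
For $i<j$ and large $t$, the unknown $G_{ij}=G_{ji}$ has a factor of size $t^{2j+1}$ in block $i$ and a factor of size $t^{2j}$ in block $j$. Put $q=\lfloor n/2\rfloor$ and multiply each block $j$ by $t^{j/(q+1/2)}$. Then rescale each unknown so that its largest factor is one. As $t\to\infty$, the unknown $G_{ij}$ survives only in block $i$ if $j-i\le q$, and only in block $j$ otherwise.

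The limit map is block diagonal. Counting $G_{jj}$, block $j$ keeps
\[
1+\min\{q,n-j\}+\max\{0,j-q-1\}\in\big\{\lfloor (n+1)/2\rfloor,\ \lceil (n+1)/2\rceil\big\}
\]
unknowns. By \eqref{gp}, every block is onto if $p\le(n+1)/2$, and every block is injective otherwise. The rank is therefore maximal for large $t$.

\textbf{Proof of (ii).} For $i\le p$, replace $h_{p+i}$ by $h_i$. Let row $i$ of $B_*$ and row $p+i$ of $D_*$ be $d_i^\top$, and let $C_*e_i=-i\,e_{p+i}$. All other rows of $B_*,D_*$ and columns of $C_*$ are zero. Block $j$ equals
\[
\sum_{i\le p}(G_{ij}-jG_{p+i,p+j})\psi_{ij}\quad(j\le p),\qquad\qquad \sum_{i\le p}G_{ij}\psi_{ij}\quad(j>p).
\]
In each sum the vectors $\psi_{ij}$ form a basis, by \eqref{gp} and $\psi_{i,p+j}=\psi_{ij}$ for $j\le p$. The $np$ scalar coefficients are independent linear functions of $G$, because $G_{ij}-jG_{p+i,p+j}$ and $G_{ij}-iG_{p+i,p+j}$ are independent when $i\ne j$. So the map is onto. Its kernel contains $\operatorname{diag}(1,2,\dots,p,1,\dots,1)>0$. The kernel of a surjective map varies continuously, which proves (ii).

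\textbf{Proof of (iii).} In the preceding example, change row $2p+b$ of $D_*$ to $e_b^\top$ for $1\le b<m$. Restrict $G$ by $G_{p+i,2p+b}=0$ for $i\le p$ and $b<m$. The blocks are unchanged and still define a surjection. It remains to show that $D_*^\top\tilde PD_*|_{\vartheta=0}$ maps their kernel onto $\Sy^m$.

The kernel contains every $G$ supported on the indices $2p+1,\dots,2p+m-1$. These give all matrices with zero last row and column. It also contains $i\,e_ie_i^\top+e_{p+i}e_{p+i}^\top$ for $i\le p$, which gives $d_id_i^\top/(2a_i)$. The $d_i$ span $\R^m$ by \eqref{gp} and have nonzero last entries, so the last column can be prescribed as well.

\textbf{Proof of (iv).} Take $C_*=0$, $B_*e_1=\mathbf 1$ and distinct $a_i$. The coefficient of $\vartheta_1$ in $e_1^\top f\mathbf 1$ is $2\sum_{i,j}G_{ij}/(a_i+a_j)^2$. The matrix with entries $(a_i+a_j)^{-2}=\int_0^\infty se^{-a_is}e^{-a_js}ds$ is positive definite. So this functional, and every nearby one, is positive on $\Sy^n_+\setminus\{0\}$.
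\end{proof}

There are $\nu_k=\binom{k+r-1}{r}$ multi-indices with $|\alpha|<k$. For $2m\le n+1$, put
\begin{equation}\label{kstar}
k^*=\max\{k:2m\nu_k\le n+1\},\qquad k_*=\max\{k\ge0:m(2\nu_k+1)\le n+1\}.
\end{equation}
Then $k^*\ge1$ and $k^*-1\le k_*\le k^*$. For $r=1$ we have $k^*=\lfloor(n+1)/(2m)\rfloor$. For any fixed $m$ and $r$, $k^*\to\infty$ as $n\to\infty$.

\begin{theorem}[Attainable order]\label{th:order}
Let $2m\le n+1$ and $r<n$. On an open set of problems of full measure, Assumption~\ref{as3} holds, $\cG_0$ is onto, and:
\begin{enumerate}
\item[(i)] every nonzero pair has order at most $k^*$, so that $1\le k_+\le k^*$;
\item[(ii)] if $k_*\ge1$, some pair $w^*=(Q,1)$, with $Q$ possibly indefinite, has order at least $k_*$ and $\Gamma(0,w^*)=R$.
\end{enumerate}
This set has a nonempty open subset on which $k_+=k^*$ is attained by a pair $(Q,1)$ with $Q>0$. It also has a nonempty open subset on which $k_+=1$.
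\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rank}(i), $\cJ_0$ is generically onto, and so is $\cG_0$. Assumption~\ref{as3} is covered by Lemma~\ref{lem:gen}.

For (i), let $\Lambda=\{|\alpha|\le k^*\}$, so that $mn|\Lambda|>n(n+1)/2$. Generically $\cJ_\Lambda$ is injective, which excludes nonzero pairs of higher order with $\rho=0$. A pair of higher order with $\rho\ne0$ would put $RK_E$ in $\cJ_0(\ker\cJ_{\Lambda\setminus\{0\}})$. This space has dimension at most
\[
\max\{0,\ n(n+1)/2-mn(|\Lambda|-1)\}<mn .
\]
Since $\cJ_0$ is onto, $RK_E=-\cJ_0G_E$ avoids it for almost every $G_E$. Thus $w\mapsto(F_\alpha(w))_{\alpha\in\Lambda}$ is injective almost everywhere, and injectivity is an open condition.

For (ii), apply Proposition~\ref{prop:rank}(iii) to $\Lambda=\{|\alpha|<k_*\}$. Choose $G$ with $\cJ_0G=-RK_E$, with $\cJ_\alpha G=0$ for the other $\alpha\in\Lambda$, and with $\cD\cL_0^{-1}G=0$. Put $Q=G-K_E^\top RK_E$.

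For the first open subset we may assume $k^*\ge2$. Let $\Lambda=\{1\le|\alpha|<k^*\}$, so that $2m|\Lambda|\le n$. By Proposition~\ref{prop:rank}(i) and (ii), there is a stable $\tau$ for which $\cJ_{\Lambda\cup\{0\}}$ is onto and $\ker\cJ_\Lambda$ contains some $G^0>0$. Take $G_E=\varepsilon G^0$ in \eqref{param}. Then $K_E=O(\varepsilon)$, so $Q_E>0$ for small $\varepsilon$, and $(Q_E,1)$ has order at least $k^*$. By surjectivity, every nearby problem has a positive definite weight near $Q_E$ of order at least $k^*$.

For the second subset, take $\tau$ from Proposition~\ref{prop:rank}(iv) and $G_E$ near $\varepsilon I_n$. A semidefinite pair of order at least two has $G=0$. Then $F_0=\rho RK_E=0$, and $K_E\ne0$ generically, so $\rho=0$ and $Q=0$. Intersecting both subsets with the generic set completes the proof.
\end{proof}

\section{Off-policy IRL algorithm from one sample path}
We now remove the need for a model. The learner fixes any gain $K_0$, for example $K_E$, and applies once, on $[0,T]$, the input
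\begin{equation}\label{probe}
u=K_0X+v,\qquad dv=-v\,ds+dW',\qquad v(0)=0 .
\end{equation}
Here $W'$ is an $m$-dimensional Brownian motion independent of $W$. Write $z(s)=(X(s),u(s))$. The next lemma replaces the rank condition on expectations in \cite[Lemma 4.3]{SJ}.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{as3}, the following hold almost surely: no nonzero polynomial vanishes on $z([0,T])$, and $\Sigma(z(s))$ has rank $r$ for almost every $s$.
\end{lemma}
\begin{proof}
We use H\"ormander's theorem \cite[Theorem 2.3.2]{Nua}. It applies to diffusions whose coefficients have bounded derivatives of all positive orders. If the noise fields, together with their iterated brackets with one another and with the Stratonovich drift, span the space at the initial point, then the law at each positive time has a density.

The diffusion $(X,v)$ has constant noise fields in the $v$ directions, and its other fields are linear. Up to sign, the bracket of a constant field $\xi$ with a linear field $y\mapsto Vy$ is the constant field $V\xi$. So the constant fields obtained by bracketing span a space $\mathcal U\times\R^m$. With $C_l^0=C_l+D_lK_0$, the space $\mathcal U$ contains the ranges of $D_l$ and $B-\frac12\sum_lC_l^0D_l$. It is invariant under $C_l^0$ and $A+BK_0-\frac12\sum_l(C_l^0)^2$. Hence it contains the range of $B$ and is invariant under $\bar A$ and $\bar C_l$. Assumption~\ref{as3}(i) gives $\mathcal U=\R^n$. Thus all transition laws of the Markov process $z$ have densities.

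Fix a degree and times $0<s_1<s_2<\dots<T$. Consider the polynomials of at most this degree that vanish at $z(s_1),\dots,z(s_j)$. While this space is nonzero, its dimension drops almost surely at $s_{j+1}$, because the zero set of a nonzero polynomial is null. This proves the first claim. The second follows from Fubini's theorem, since $\det(\Sigma^\top\Sigma)$ is a nonzero polynomial.
\end{proof}

Let $[X]$ be the matrix quadratic variation of $X$, and let $\Sigma^\dagger$ be the Moore--Penrose inverse. Algorithm~\ref{alg2} uses only quadratic variations and It\^o integrals of the observed path. Unlike the method of \cite{SJ}, it estimates the system explicitly.

\begin{algorithm}[ht]
\caption{IRL algorithm from one sample path.}\label{alg2}
\begin{algorithmic}[1]
\Require Choose $L$ and $\cQ$, and record one path under \eqref{probe} on $[0,T]$, $T\ge1$.
\State (Diffusion) Find the matrix of quadratic forms $\Xi$ with $d[X]/ds=\Xi(z(s))$. By a fixed rule, factor it as $\Xi(z)=\sum_{l=1}^rN_lzz^\top N_l^\top$.
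\State (Drift outside the noise directions) Find the least-norm matrix $M^0$ such that
\begin{equation}\label{drift}
\int_0^t\big(I_n-\Sigma(z)\Sigma(z)^\dagger\big)(dX-M^0z\,ds)=0,\qquad 0\le t\le T .
\end{equation}
\State (Drift along the noise directions) Put $\eta=T^{-1}\int_0^T\Sigma(z)^\dagger(dX-M^0z\,ds)$ and $\hat M=M^0+\sum_l\eta_lN_l$.
\State (Weight construction) Run Algorithm~\ref{alg1} on $\hat\sigma=(\hat M,N_l,K_E)$ with $\delta=T^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:id}
Under Assumption~\ref{as3}, after a deterministic orthogonal change of the coordinates of $W$,
\[
\hat\sigma=\sigma_{W(T)/T}\qquad\text{almost surely.}
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:path}, Step 1 gives $\Xi=\Sigma\Sigma^\top$ exactly. Let $N'_1,\dots,N'_r$ be any factors of $\Xi$. Then $N'_lz\in\operatorname{range}\Sigma(z)$, so Assumption~\ref{as3}(ii) gives $[N_1'z,\dots,N_r'z]=\Sigma(z)O$ for a constant matrix $O$. At a point where $\Sigma$ has rank $r$, we find $OO^\top=I_r$. Replacing $W$ by $O^\top W$, we may assume $N'_l=N_l$.

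By \eqref{sde}, condition \eqref{drift} says that $(M^0-M)z(s)\in\operatorname{range}\Sigma(z(s))$ for almost every $s$. The minors of size $r+1$ of $[\Sigma(z),(M^0-M)z]$ then vanish along the path, and hence identically. By Assumption~\ref{as3}(ii), the solutions of \eqref{drift} are exactly the matrices $M+\sum_l\theta_lN_l$. The least-norm solution corresponds to a deterministic $\theta^0$. Therefore $dX-M^0z\,ds=\Sigma(z)(dW-\theta^0ds)$. Since $\Sigma^\dagger\Sigma=I_r$ at almost every time, $\eta=W(T)/T-\theta^0$. This proves the claim.
\end{proof}

Such a change of coordinates affects neither orders nor imitation errors.

For the lower bound we allow much more than \eqref{probe}. A \emph{learner} may carry out any number of runs of total duration $T$, including expert demonstrations. It may randomize and may choose initial states and inputs adaptively, provided the resulting equations have unique strong solutions. It may also know the whole family $(\sigma_\theta)$, but not the true $\theta$. Its \emph{local risk} is
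\[
\mathcal R_T=\sup_{\|\theta\|\le T^{-1/2}}\mathbb E_\theta\,\cE_\theta(\hat Q),
\]
where $\mathbb E_\theta$ refers to data generated by $\sigma_\theta$.

\begin{theorem}[Optimal rate]\label{th:rate}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(i)] In cases (a) and (b) of Theorem~\ref{th:conv}, Algorithm~\ref{alg2} satisfies $\mathcal R_T\le cT^{-k/2}$.
\item[(ii)] Suppose every nonzero pair in $\cQ\times[0,\infty)$ has order at most $k<\infty$. Then there are $c,T_0>0$ such that every learner with outputs in $\cQ$ satisfies $\mathcal R_T\ge cT^{-k/2}$ for $T\ge T_0$.
\end{enumerate}
In particular, if $k_+<\infty$, the smallest local risk of learners with semidefinite outputs has exact order $T^{-k_+/2}$.
\end{theorem}
\begin{proof}
Put $\delta=T^{-1/2}$.

\textbf{Upper bound.} Assumption~\ref{as3} is unchanged by the shift \eqref{shift}. So under $\sigma_\theta$, Proposition~\ref{prop:id} gives $\hat\sigma=\sigma_{\hat\theta}$ with $\hat\theta=\theta+\delta Z$ and $Z$ standard normal. For $\|\theta\|\le\delta$, we have $\lambda\le3+\|Z\|$ in \eqref{bound}. Hence
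\[
\mathbb E_\theta\cE_\theta(\hat Q)\le c\,\delta^k\,\mathbb E(3+\|Z\|)^{L(L+1)}+\mathbb P\big(\delta(3+\|Z\|)>c_0\big)\le c\,\delta^k .
\]

\textbf{Lower bound.} By compactness, $\sum_{|\alpha|\le k}\|F_\alpha(w)\|\ge c\|w\|$ on $\cQ\times[0,\infty)$. Let $\mathcal B=(k\sqrt r)^{-1}\{0,1,\dots,k\}^r$, a subset of the unit ball. A polynomial of degree at most $k$ that vanishes on $\mathcal B$ is zero. Equivalence of norms and Taylor's formula therefore give, for small $\delta$,
\[
\sum_{\beta\in\mathcal B}\|F(\delta\beta,w)\|\ge c\sum_{|\alpha|\le k}\delta^{|\alpha|}\|F_\alpha(w)\|-O(\delta^{k+1}\|w\|)\ge c\,\delta^k\|w\| .
\]
By Lemma~\ref{lem:res}(i) with $w=(Q,1)$,
\begin{equation}\label{grid}
\sum_{\beta\in\mathcal B}\cE_{\delta\beta}(Q)\ge c\,\delta^k\qquad\text{for every }Q\in\cQ,
\end{equation}
however large $Q$ may be.

Place all runs consecutively on $[0,T]$. Under $\sigma_\theta$, each run obeys \eqref{sde} with $W$ replaced by $Y(s)=W(s)+\theta s$. Thus $\hat Q$ is a function of $Y$ and of the learner's independent randomization, and this function does not depend on $\theta$. By Girsanov's theorem, the density of the law under $\theta$ with respect to the law under $0$ is
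\[
\exp\big(\theta^\top Y(T)-T\|\theta\|^2/2\big).
\]
Under $\theta=0$, all coordinates of $Y(T)$ are nonnegative with probability $2^{-r}$. On this event the density is at least $e^{-1/2}$ for every $\theta\in\delta\mathcal B$. So \eqref{grid} yields
\[
|\mathcal B|\,\mathcal R_T\ge\sum_{\beta\in\mathcal B}\mathbb E_{\delta\beta}\,\cE_{\delta\beta}(\hat Q)\ge2^{-r}e^{-1/2}c\,\delta^k .
\]
For the last assertion, use (i) with $L\ge k_+$ and (ii) with $\cQ=\Sy^n_+$.
\end{proof}

\begin{remark}\label{rem:alt}
If $\cG_0$ is onto, the equation $F(\theta,(Q,1))=0$ has a solution $Q>0$ near $Q_E$ for every small $\theta$. Each $\sigma_\theta$ then comes from a problem with an optimal expert. So the lower bound also binds a learner who relies on the expert being optimal.
\end{remark}

Theorems \ref{th:order} and \ref{th:rate} give the following generic rates, to which Remark~\ref{rem:alt} applies.

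\begin{corollary}\label{cor:rate}
Let $2m\le n+1$ and $r<n$, and let Assumption~\ref{as2} hold. For almost every problem:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg2} with $\cQ=\Sy^n_+$ and $L=k^*$ returns a positive definite weight with local risk $O(T^{-k_+/2})$. This rate is optimal among learners with semidefinite outputs.
\item[(ii)] No learner, even with indefinite outputs, has local risk $o(T^{-k^*/2})$.
\item[(iii)] If $k_*\ge1$, Algorithm~\ref{alg2} with $\cQ=\Sy^n$ and $L=k_*$ has local risk $O(T^{-k_*/2})$.
\end{enumerate}
The rate in (i) is $T^{-k^*/2}$ on a nonempty open set of problems, and $T^{-1/2}$ on a nonempty open set of problems.
\end{corollary}

Parts (ii) and (iii) match when $k_*=k^*$. For $m=r=1$ and even $n$, both give $T^{-n/4}$. When $k_*=k^*-1$, we do not determine the exact rate for indefinite weights in general.

\begin{remark}[Comparison with forward RL]
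For almost every problem, $\cJ_{e_1}G_E\ne0$, so the expert's own weight has order one. By Lemma~\ref{lem:res}(i), its optimal gains for $\sigma_0$ and $\sigma_{\delta e_1}$ differ by at least $c\delta$. The change of measure above shows that an agent given $Q_E$, but no access to the expert, cannot learn the optimal gain at a local minimax rate better than $T^{-1/2}$.

Suppose this agent is given $\hat Q$ instead. It estimates the system from an independent path by Steps 1--3 and solves the SARE. Its truncated gain error is $\cE_\theta(\hat Q)$ with $\theta\sim N(0,I_r/T)$, and \eqref{bound} shows that this has mean $O(T^{-k/2})$. When $k\ge2$, the learned cost thus teaches the expert's behavior faster than the true cost does.
\end{remark}

Finally, we treat the remaining dimensions $m\le n$ in the model of \cite{SJ}. Here $\cG_0$ is not onto, and the optimality of the expert identifies the missing drift parameter.

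\begin{theorem}[Exact recovery]
Let $r=1$ and $(n+1)/2<m\le n$, and let Assumption~\ref{as2} hold. There is a learner using one path such that, for almost every problem, it returns $A$, $B$ and $Q_E$ exactly with probability at least $1-2e^{-cT}$.
\end{theorem}
\begin{proof}
Generically, Assumption~\ref{as3} holds, and $\cG_0$ is injective by Proposition~\ref{prop:rank}(i). The map $(P,P')\mapsto\cG_0P+D_1^\top P'$ is generically onto $\R^{m\times n}$. Indeed, for $\bar C_1=0$, $Be_i=e_i$ and $D_1e_i=i\,e_i$, its entries $P_{ij}+iP'_{ij}$ are independent. As $mn>n(n+1)/2$, the matrices $P'$ with $D_1^\top P'\in\operatorname{range}\cG_0$ form a proper subspace. For almost every problem, $P_E=-\cL_0^{-1}G_E$ lies outside it.

Let $\Theta$ be the set of $\theta\in\R$ for which $\cG_\theta P=-RK_E$ has a solution $P\in\Sy^n$. It contains $0$. Since $\cG_0P_E=-RK_E$, any such solution satisfies
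\[
\cG_\theta(P-P_E)+\theta D_1^\top P_E=0 .
\]
The map $(S,t)\mapsto\cG_\theta S+tD_1^\top P_E$ is injective at $\theta=0$, and hence at all but finitely many $\theta$. Therefore $\Theta$ is finite. Choose $g>0$ such that $(-g,g)\cap\Theta=\{0\}$.

By Proposition~\ref{prop:id}, the learner can compute the finitely many models $\sigma_\theta$, $\theta\in\Theta$. Let it choose the one nearest to $\hat\sigma$. This is the true model if $|W(T)/T|<g/2$, which has probability at least $1-2e^{-g^2T/8}$. In that model $Q_E$ is the only solution of $F_0(Q,1)=0$, because $\cG_0$ is injective.
\end{proof}

\section{A numerical example}
We close with an example in which every quantity is computed exactly. Let $n=3$, $m=r=1$, $R=1$, $Q_E=I_3$, and
\[
A=\begin{bmatrix}-0.5&-2&0\\-2&-0.5&0\\0&0&-2.5\end{bmatrix},\quad
B=\begin{bmatrix}-2\\2\\0\end{bmatrix},\quad
C_1=\begin{bmatrix}0&1&0\\-1&0&0\\-1&1&0\end{bmatrix},\quad
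D_1=\begin{bmatrix}1\\1\\1\end{bmatrix}.
\]
The gain $K_E=[1\ \ {-1}\ \ 0]$ gives $\bar A=-2.5I_3$ and $\bar C_1=\operatorname{diag}(1,-1,0)$, so it is a stabilizer. Assumption~\ref{as3} holds because $D_1,\bar C_1D_1,\bar C_1^2D_1$ span $\R^3$ and $\operatorname{rank}C_1=2$. The three entries of $F(\theta,w)$ are
\begin{align*}
F^{(1)}&=\rho+\frac{\theta-1}{4-2\theta}G_{11}+\frac{\theta+3}{6}G_{12}+\frac{\theta+1}{5-\theta}G_{13},\\
F^{(2)}&=-\rho+\frac{\theta-3}{6}G_{12}+\frac{\theta+1}{4+2\theta}G_{22}+\frac{\theta-1}{5+\theta}G_{23},\\
F^{(3)}&=\frac{\theta-2}{5-\theta}G_{13}+\frac{\theta+2}{5+\theta}G_{23}+\frac{\theta}{5}G_{33}.
\end{align*}
In particular, $\cG_0$ is onto. For $w=(I_3,1)$, all three entries vanish at $\theta=0$, and $F^{(3)}=\theta/5$. So $K_E$ is the expert's gain, and the expert's weight has order one. Now take
\[
Q^*=\begin{bmatrix}11&10&-12.5\\10&11&-12.5\\-12.5&-12.5&15\end{bmatrix}.
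\]
Its leading minors are $11$, $21$ and $2.5$, so $Q^*>0$. Substitution shows that $F(\theta,(Q^*,1))=O(\theta^2)$.

No nonzero semidefinite pair has higher order. If the coefficients of $\theta$ and $\theta^2$ in $F^{(1)}$ and $F^{(2)}$ vanish, then $G_{12}=\frac98G_{11}=\frac98G_{22}$. Since $G\ge0$, its first two rows must be zero. Then $F^{(3)}$ gives $G_{33}=0$, and $F^{(1)}$ gives $\rho=0$.

Thus $k_+=2$. Algorithm~\ref{alg2} with $\cQ=\Sy^3_+$ and $L=2$ has expected imitation error $O(1/T)$, and this is the optimal local rate for semidefinite weights. Forward RL with the true weight $I_3$ is limited to $T^{-1/2}$.

\end{document}
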